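# Convergence of Penalty Decomposition for Group Cardinality Constrained Logistic Regression on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty Decomposition (PD) fits a logistic classifier that uses at most $r$ groups of features. Zhang, Kwon and Pohl (2017) proved that an accumulation point of PD is a local minimum point if it has exactly $r$ nonzero groups. However, when the selected features outnumber the subjects, there is typically no accumulation point and no local minimum. We determine the asymptotic behavior of the same algorithm on every data set. Either the whole sequence converges to a minimum point of the model on $r$ selected groups, or it diverges along the maximum margin classifier of those groups. We give rates in both cases. For almost every data set, the selection becomes constant, and the limit is a strict local solution of the logistic problem or of the group cardinality constrained support vector machine. An example shows that exceptional data sets exist. One additional trial step per outer iteration makes every finite limit a local minimum point on all data. No result assumes bounded iterates, compact level sets or a full support.

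## 1. Introduction

Classifiers of medical image sequences are usually trained on many features and few subjects. A group cardinality constraint limits such a classifier to a prescribed number of regions, each measured at all time points. Zhang et al. (2017) solved the resulting logistic regression problem by extending the Penalty Decomposition (**PD**) method of Lu and Zhang (2013). PD couples a dense and a sparse copy of the weights through a growing penalty and updates them by Block Coordinate Descent (**BCD**).

The main theorem of Zhang et al. (2017, Theorem A.8) states that an accumulation point with exactly $r$ nonzero groups is a local minimum point. It leaves open whether an accumulation point exists, whether it is unique, how fast it is approached, and whether it has $r$ nonzero groups. Existence is a real obstacle, since the logistic loss has no minimum on separable data (Albert and Anderson, 1984).

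Later analyses cover more general objectives and inexact block updates (Lapucci et al., 2021; Kanzow and Lapucci, 2023), but their conclusions also concern accumulation points. Mousavi et al. (2026) obtain stronger stationarity by safeguarding PD with projected gradient steps, and Birgin and Martínez (2026) obtain it with an exchange method. Both assume a bounded level set. The Kurdyka–Łojasiewicz framework (Attouch et al., 2013) gives convergence of whole sequences, but for bounded sequences and a fixed objective.

We prove a convergence theorem for unmodified PD that holds on every data set. To our knowledge, it is the first to give whole-sequence convergence of PD with rates on this problem, and the first to identify its limit when the iterates are unbounded. We then show that the full support hypothesis holds automatically for almost all data, that it can fail, and that a small amendment makes it unnecessary.

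For the unbounded case, the closest work concerns unconstrained gradient descent, which follows the maximum margin direction on separable data (Soudry et al., 2018) and on partially separable data (Ji and Telgarsky, 2018). From Ji and Telgarsky we take the partition of the subjects, and the idea of comparing path length with the logarithm of the loss gap through a dual certificate. From Soudry et al. we take the treatment of generic support vectors. These arguments concern one fixed convex problem, whereas PD changes both its subspace and its objective. Our main tool is a potential that bounds the path length with the exact margin constant across all such changes.

Section 2 presents the model, the algorithm and the results. Section 3 examines two examples, and Section 4 concludes. The proofs are in Appendix A.

## 2. Solving Sparse Group Logistic Regression on Arbitrary Data

### 2.1. The Model

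Subject $s\in\{1,\dots,N\}$ has a label $b_s\in\{-1,+1\}$ and features $Z^s\in\mathbb R^{M\times T}$. Our only assumption on the data is that both labels occur. Matrices carry the Frobenius inner product and norm, $W^i$ is row $i$ of $W$, and $1\le r\le M$. We define

- the signed features $A^s:=b_sZ^s$ and a positive bound $\beta\ge\max_s\|A^s\|$,
- the scores $z_s(v,W):=\langle A^s,W\rangle+vb_s$,
- the loss $l(v,W):=\frac1N\sum_s\theta(z_s(v,W))$, where $\theta(y):=\log(1+\exp(-y))$,
- the reduced loss $F(W):=\min_v l(v,W)$, and
- the set $\mathcal X$ of matrices with at most $r$ nonzero rows.

The problem is
$$\min_{v\in\mathbb R,\;W\in\mathcal X} l(v,W).\tag{1}$$

A *support* is a set $S$ of exactly $r$ row indices. Let $E_S$ be the space of matrices that vanish outside these rows, and let $P_S$ be the orthogonal projection onto it.

Let $I_S$ be the set of subjects that $S$ can separate: $s\in I_S$ if some $(v,U)\in\mathbb R\times E_S$ has all scores nonnegative and $z_s(v,U)>0$. Let $J_S$ be the complement. If $I_S\ne\emptyset$, moving along such a pair always lowers the loss, so $l$ has no minimum on $\mathbb R\times E_S$. In that case the *maximum margin classifier* of $S$ is
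$$(v^S,U^S):=\underset{v\in\mathbb R,\;U\in E_S}{\arg\min}\ \|U\|\quad\text{s.t.}\quad z_s(v,U)\ge1\ \ (s\in I_S),\qquad z_s(v,U)=0\ \ (s\in J_S).\tag{2}$$
It is unique by Lemma A.2, and its margin is $\gamma_S:=1/\|U^S\|$. The margin counterpart of (1) is the group cardinality constrained support vector machine
$$\min_{v\in\mathbb R,\;U\in\mathcal X}\|U\|\quad\text{s.t.}\quad z_s(v,U)\ge1\quad(s=1,\dots,N).\tag{3}$$

### 2.2. Approximating the Solution via Penalty Decomposition

Fix a starting point $(v_{\rm in},W_{\rm in})\in\mathbb R\times\mathcal X$, penalties $\varrho_p=\sigma^p\varrho_0$ with $\varrho_0>0$ and $\sigma>1$, and positive tolerances $\epsilon_p\to0$. Put $\Gamma:=l(v_{\rm in},W_{\rm in})$ and begin with $W=W_{\rm in}$. Outer iteration $p=0,1,\dots$ has three steps.

**Step 1 - Form the penalty function.** Let $q_{\varrho_p}(v,Y,W):=l(v,Y)+\frac{\varrho_p}2\|Y-W\|^2$.

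**Step 2 - Run BCD.** Given $W$, let $(v,Y)$ minimize $q_{\varrho_p}(\cdot,\cdot,W)$. Obtain $W^+$ by keeping $r$ rows of $Y$ of largest norm, with ties broken arbitrarily. Repeat from $W^+$, and stop at any step where
$$\|\nabla_{(v,Y)}q_{\varrho_p}(v,Y,W^+)\|=\varrho_p\|W^+-W\|\le\epsilon_p.\tag{4}$$
The output is $(\hat v_p,\hat Y_p,\hat W_p):=(v,Y,W^+)$.

**Step 3 - Test for a reset.** Continue from $\hat W_p$ if $\min_{v,Y}q_{\varrho_{p+1}}(v,Y,\hat W_p)\le\Gamma$. Otherwise *reset* to $W_{\rm in}$.

Condition (4) is the accuracy hypothesis of Zhang et al. (2017). Their Eq. (A.13) displays the derivative in $v$, while their Eq. (A.14) uses the derivative in $Y$. Lemma A.1 shows that (4) is always reached. As in their theorem, the outer loop runs indefinitely.

### 2.3. Convergence Properties

**Convergence on every data set (Theorem A.8).** For every run there is a support $S$, selected infinitely often, with the following properties.

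- **(P1)** The fitted class probabilities converge, $\hat Y_p-\hat W_p\to0$, and
$$l(\hat v_p,\hat W_p)\to l^*:=\inf_{\mathbb R\times E_S}l .$$
- **(P2)** If $I_S=\emptyset$, the whole sequence $(\hat v_p,\hat W_p)$ converges to a minimum point of $l$ on $\mathbb R\times E_S$. Unless the limit is the starting point, the error is $O(\epsilon_p+1/\varrho_p)$.
- **(P3)** If $I_S\ne\emptyset$, put $t_p:=\min_{s\in I_S}z_s(\hat v_p,\hat W_p)$. Then $t_p\ge\log(1/\epsilon_p)-O(1)$ and
$$(\hat v_p,\hat W_p)=t_p\,(v^S,U^S)+O(\sqrt{t_p}),\qquad \frac{t_p}{\|\hat W_p\|}=\gamma_S+O(1/t_p).\tag{5}$$
- **(P4)** Unless the run converges to its starting point, BCD selects $S$ at all but finitely many steps, or $l^*$ is the infimum of $l$ without any sparsity constraint.

These properties contain the theorem of Zhang et al. (2017). An accumulation point excludes the case (P3), so (P2) applies. If the limit has $r$ nonzero rows, then $\mathcal X$ coincides with $E_S$ near it, so it is a local minimum point.

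**Local optimality on almost every data set (Theorem A.9).** Fix the labels. There is a Lebesgue null set of features $(Z^1,\dots,Z^N)$ outside which every run has the following property.

- **(P5)** The selected support is eventually constant, and one of two cases holds.
  - (a) The iterates converge to a strict local minimum point of (1) with exactly $r$ nonzero rows.
  - (b) The loss tends to its global infimum $0$, and $(v^S,U^S)$ is a strict local minimum point of (3) with exactly $r$ nonzero rows. Moreover, $(\hat v_p,\hat W_p)=t_p(v^S,U^S)+O(1)$.

**Local optimality on every data set (Theorem A.10).** We amend PD as follows. After Step 2, form $\tilde W_p$ by keeping $r$ rows of largest norm of $\hat W_p-2\beta^{-2}\nabla F(\hat W_p)$. If
$$F(\tilde W_p)\le F(\hat W_p)-\sqrt{\epsilon_p+1/\varrho_p},\tag{6}$$
pass $\tilde W_p$ to Step 3 in place of $\hat W_p$. The trial point is the projected gradient step studied by Beck and Eldar (2013) and used as a safeguard by Mousavi et al. (2026). Our threshold (6) ensures that it is accepted only finitely often. The amended method retains (P1)–(P5) and gains one more property on all data.

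- **(P6)** There is $c>0$ such that, for all large $p$, we have $l(v,W)\ge l^*$ for every $v$ and every $W\in\mathcal X$ with $\|W-\hat W_p\|\le c$. In particular, a finite limit is always a local minimum point of (1).

## 3. Testing the Hypotheses on Two Examples

### 3.1. More Selected Features than Subjects

Suppose $N\le rT+1$. For almost all data, every support then separates all subjects (see the proof of Theorem A.9). Problem (1) has no local minimum point, and by (P3) PD has no accumulation point. Theorems about accumulation points say nothing here, whereas (P5b) identifies the classifier that PD computes.

The cine MRI study of Zhang et al. (2017) has these dimensions. It reports at least 3360 scores per subject, retains at least 5% of them, and has 82 subjects. Thus $rT\ge168>N$ in its whole-heart experiments.

### 3.2. A Limit that Is Not a Local Minimum Point

Let $M=2$, $T=r=1$ and $N=6$. Let each of $(1,-2)$, $(-1,2)$ and $(0,1)$ occur as $A^s$ once with each label. By symmetry the optimal intercept is always $0$, so
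$$F(w_1,w_2)=\tfrac13\big[h(w_1-2w_2)+\theta(w_2)\big],\qquad h(x):=\theta(x)+\theta(-x),\qquad h'(x)=\tanh(x/2).$$
Consider a BCD step from $W=(w,0)$ with $\eta=1/\varrho_p$. Write $Y=(y_1,y_2)$ and $x=y_1-2y_2$. Then
$$y_1=w-\tfrac\eta3h'(x),\qquad y_2+\tfrac\eta3\theta'(y_2)=\tfrac{2\eta}3h'(x).$$
The left side of the second equation increases in $y_2$. It vanishes at the number $a_\eta\in(0,\eta/6)$ defined by $a_\eta(1+\exp a_\eta)=\eta/3$, and $a_\eta$ increases with $\eta$.

Assume $w\ge2a_\eta$. If $x<0$, then $y_1>w$ and $y_2<a_\eta$, which gives $x>0$, a contradiction. Hence $x\ge0$ and $y_1\ge2y_2\ge2a_\eta>0$. BCD therefore keeps the first row, and the assumption holds again at the next step.

Now start from any $W_{\rm in}=(w,0)$ with $w\ge1/(3\varrho_0)$. The support is always $\{1\}$, also after a reset. By (P2), PD converges to $(v,W)=(0,0)$. This is not a local minimum point, because $\partial_2F(0)=-1/6$.

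So the exceptional set in (P5) cannot be dropped. Also, $\|\hat W_p\|\ge2a_{1/\varrho_p}\sim1/(3\varrho_p)$ however small $\epsilon_p$ is, so the term $1/\varrho_p$ in (P2) is sharp.

## 4. Conclusion

On every data set, PD converges either to a point or in direction to a maximum margin classifier of the selected groups. Its limit is locally optimal for almost all data, and one trial step per outer iteration gives local optimality of the loss for all data.

The results are asymptotic, with constants that depend on the data and the run. They assume exact block updates, as does the analysis of Zhang et al. (2017). We do not claim that the selected groups are globally best, or that the remainder $O(\sqrt{t_p})$ is sharp on exceptional data.

## Appendix A

Positive constants $c,C$ may change from line to line but never depend on an iteration index. We use three standard facts.

- For every subspace $\mathcal L\subseteq\mathbb R^N$ there are nonnegative $z\in\mathcal L$ and $\mu\in\mathcal L^\perp$ with $z+\mu$ positive in every coordinate (Tucker, 1956).
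- The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints (Hoffman, 1952).
- For $x\in[0,1]$ and $y\in(0,1)$, the divergence ${\rm kl}(x,y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ satisfies the Pinsker and chi-square bounds $2(x-y)^2\le{\rm kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$.

**The reduced loss.** Since both labels occur, $l(\cdot,Y)$ has a unique minimum point $v(Y)$. Implicit differentiation shows that $\nabla v(Y)$ is a convex combination of the matrices $-b_sA^s$. Put
$$z(Y):=z(v(Y),Y),\qquad\lambda_s(Y):=\frac1{1+\exp z_s(Y)},\qquad B\mu:=\frac1N\sum_s\mu_sA^s .$$
Thus $\lambda_s$ is the fitted probability of the wrong label. We have $b^{\mathsf T}\lambda(Y)=0$ and $\nabla F(Y)=-B\lambda(Y)$. The maps $v$, $z$, $\lambda$ and $\nabla F$ are globally Lipschitz, and $F$ is convex and $\beta$-Lipschitz.

Let $F_\eta(W):=\min_Y\{F(Y)+\|Y-W\|^2/(2\eta)\}$, with minimum point $Y_\eta(W)$. The usual properties of this Moreau envelope give $Y_\eta(W)=W-\eta\nabla F(Y_\eta(W))$ and
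$$\|Y_\eta(W)-W\|\le\beta\eta,\qquad0\le F-F_\eta\le\tfrac12\beta^2\eta,\qquad\partial_\eta F_\eta(W)=-\tfrac12\|\nabla F(Y_\eta(W))\|^2.\tag{A.1}$$

**The BCD steps.** Number all BCD steps consecutively by $k$, and let $k_p$ be the last step of outer iteration $p$. A step of that iteration has $\eta_k:=1/\varrho_p$ and input $W_k\in E_{S_k}$. Here $S_k$ is the support selected in the preceding step, or any support containing the nonzero rows at the start and after a reset. The step computes $Y_k:=Y_{\eta_k}(W_k)$, selects $S_k^+$ and returns $W_k^+:=P_{S_k^+}Y_k$. Put $Y_k^+:=Y_{\eta_k}(W_k^+)$ and
$$Q_k:=F_{\eta_k}(W_k),\quad Q_k^+:=F_{\eta_k}(W_k^+),\quad\Delta_k:=Q_k-Q_k^+,$$
$$\delta_k:=\|Y_k^+-Y_k\|,\qquad d_k:=\|P_{S_k}\nabla F(Y_k)\|.$$
Since $\|W_k^+-Y_k\|\le\|W_k-Y_k\|\le\beta\eta_k$, we have $\delta_k\le2\beta\eta_k$.

Let $\xi_k:=\eta_k$ if $k$ is some $k_p$, and $\xi_k:=0$ otherwise. The geometric schedule gives $\sum_{j\ge k}\xi_j\le C\eta_k$ and $\sum_{j\ge k}\sqrt{\xi_j}\le C\sqrt{\eta_k}$. If no reset follows step $k$, then (A.1) gives
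$$\|Y_{k+1}-Y_k^+\|+|Q_{k+1}-Q_k^+|\le C\xi_k.\tag{A.2}$$
Projecting the gradient in (4) onto the selected rows gives
$$\|P_{S_{k_p}^+}\nabla F(\hat Y_p)\|\le\epsilon_p,\quad\text{and hence}\quad d_{k_p+1}\le\epsilon_p+C/\varrho_p\ \text{ if no reset follows.}\tag{A.3}$$

**The dual problem.** Let $K_S:=\{\mu\in[0,1]^N:b^{\mathsf T}\mu=0,\ P_SB\mu=0\}$, and define
$$H(\mu):=-\frac1N\sum_s\big[\mu_s\log\mu_s+(1-\mu_s)\log(1-\mu_s)\big],\qquad m_S(\eta):=\max_{\mu\in K_S}\Big\{H(\mu)-\frac\eta2\|B\mu\|^2\Big\}.$$
Then $0\le m_S(0)-m_S(\eta)\le\beta^2\eta/2$. Let $\lambda^S$ be the unique maximum point of $H$ on $K_S$, and put $D(\mu,\lambda):=\frac1N\sum_s{\rm kl}(\mu_s,\lambda_s)$. From $\theta(z_s)=-\log(1-\lambda_s)$ and $z_s=\log\frac{1-\lambda_s}{\lambda_s}$ we obtain, whenever $b^{\mathsf T}\mu=0$,
$$D(\mu,\lambda(Y))=F(Y)-H(\mu)+\langle B\mu,Y\rangle.\tag{A.4}$$
In particular, $F\ge m_S(0)$ on $E_S$.

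### Lemma A.1

*Every BCD step satisfies*
$$\Delta_k\ge\frac{\eta_k}2d_k^2+\frac{\delta_k^2}{2\eta_k}\ge d_k\delta_k\qquad\text{and}\qquad\|W_k^+-W_k\|\le C\delta_k.$$
*Consequently $0\le Q_k^+\le Q_k\le\Gamma$, and each call of BCD reaches (4).*

**Proof.** By the choice of $W_k^+$, and since $W_k\in E_{S_k}$,
$$\|Y_k-W_k^+\|^2\le\|Y_k-P_{S_k}Y_k\|^2=\|Y_k-W_k\|^2-\eta_k^2d_k^2 .$$
Replacing $W_k$ by $W_k^+$ therefore lowers the penalty function by at least $\eta_kd_k^2/2$. By strong convexity, replacing $Y_k$ by $Y_k^+$ lowers it by at least a further $\delta_k^2/(2\eta_k)$. The bound on $W_k^+-W_k$ follows from $W=Y_\eta(W)+\eta\nabla F(Y_\eta(W))$.

Step 3 ensures $Q_k\le\Gamma$ at the start of each call. If a call is continued indefinitely, then $\sum\delta_k^2<\infty$, so (4) eventually holds. ∎

### Lemma A.2

*(a) Every $\mu\in K_S$ vanishes on $I_S$, and some $\bar\mu\in K_S$ is positive on all of $J_S$.*

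*(b) If $I_S\ne\emptyset$, then (2) has a unique solution, and $U^S\ne0$. There is $\alpha\in\mathbb R^N$, nonnegative on $I_S$ and zero at the inactive constraints, such that $\sum_{s\in I_S}\alpha_s=1$, $b^{\mathsf T}\alpha=0$ and*
$$\sum_s\alpha_sz_s(v,W)=\gamma_S^2\langle U^S,W\rangle\qquad\text{for all }(v,W)\in\mathbb R\times E_S.\tag{A.5}$$

*(c) If $I_S\ne\emptyset$, then $\frac1N\sum_{s\in I_S}\lambda_s(Y)\le\|P_S\nabla F(Y)\|/\gamma_S$ for all $Y$.*

**Proof.** (a) Let $\mathcal L$ be the space of score vectors of pairs in $\mathbb R\times E_S$. Then $K_S=\mathcal L^\perp\cap[0,1]^N$. Orthogonality gives the first claim, and Tucker's theorem gives the second.

(b) Adding the pairs that define $I_S$ and rescaling gives a feasible point. The feasible matrices $U$ form a polyhedron, so $U^S$ exists and is unique. It is nonzero because $vb$ has entries of both signs when $v\ne0$.

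The KKT conditions for $\frac12\|U\|^2$ give multipliers $\alpha'$ with $U^S=P_S\sum_s\alpha'_sA^s$ and $b^{\mathsf T}\alpha'=0$. Pairing with the solution gives $\sum_{I_S}\alpha_s'=\|U^S\|^2$, so $\alpha:=\gamma_S^2\alpha'$ has the stated properties. If $J_S\ne\emptyset$, an equality constraint determines $v^S$. Otherwise $b^{\mathsf T}\alpha=0$ shows that constraints with both labels are active, and these determine $v^S$.

(c) We have $\langle P_SB\lambda,U^S\rangle=\frac1N\sum_s\lambda_sz_s(v^S,U^S)\ge\frac1N\sum_{I_S}\lambda_s$. Apply the Cauchy–Schwarz inequality. ∎

### Lemma A.3

*Let $W\in E_S$, $0<\eta\le1/\varrho_0$ and $F_\eta(W)\le\Gamma$. Put $Y:=Y_\eta(W)$, $\lambda:=\lambda(Y)$ and*
$$d:=\|P_S\nabla F(Y)\|,\qquad G:=F_\eta(W)-m_S(\eta),\qquad e:=\frac1N\sum_{s\in I_S}\theta(z_s(Y)).$$
*With constants independent of $W$, $S$ and $\eta$:*

1. *$z_s(Y)\ge-C$ for all $s$, and $z_s(Y)\le C$ for $s\in J_S$.*
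2. *$e\le G\le e+Cd^2$ and $d^2\le CG$.*
3. *$e\le d/\gamma_S+Cd^2$ if $I_S\ne\emptyset$. In all cases, $G\le Cd$.*
4. *$\|\lambda-\lambda^S\|^2\le C(d+\eta)$.*
5. *$F_{\eta'}(W)-m_S(\eta')\le(\sqrt G+C\eta)^2$ for $0<\eta'\le\eta$.*

**Proof.** (1) The lower bound follows from $-z_s\le\theta(z_s)\le N\Gamma$. The upper bound then follows from $\frac1N\sum_s\bar\mu_sz_s(Y)=\langle B\bar\mu,Y-W\rangle\le\beta^2\eta$.

(2) For $\mu\in K_S$ we have $\langle B\mu,Y\rangle=\eta\langle B\mu,B\lambda\rangle$. Also, $F_\eta(W)=F(Y)+\frac\eta2\|B\lambda\|^2$. Hence (A.4) gives
$$F_\eta(W)-H(\mu)+\tfrac\eta2\|B\mu\|^2=D(\mu,\lambda)+\tfrac\eta2\|B(\lambda-\mu)\|^2,\tag{A.6}$$
and $G$ is the minimum of this expression over $K_S$. By Lemma A.2(a), the terms of $D$ with $s\in I_S$ sum to $e$, so $G\ge e$.

Hoffman's bound provides $\mu\in K_S$ with $\|\mu-\lambda\|\le Cd$. By (1) and the chi-square bound, the remaining terms of (A.6) at this $\mu$ total at most $Cd^2$. Finally, the minimizing $\mu$ satisfies $\|\lambda-\mu\|^2\le CG$ by Pinsker's bound, and $d=\|P_SB(\lambda-\mu)\|$.

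(3) By (1), $\lambda_s\le1-c$, so $\theta(z_s)\le\lambda_s+C\lambda_s^2$. Lemma A.2(c) gives the first claim. The second follows from (2) and $d\le\beta$.

(4) Take $\mu=\lambda^S$ in (A.6). Since $m_S(\eta)\le H(\lambda^S)$, we get $D(\lambda^S,\lambda)\le G+C\eta$. Apply (3) and Pinsker's bound.

(5) Let $\mu$ attain $m_S(\eta)$. Then $m_S(\eta')\ge m_S(\eta)+\frac{\eta-\eta'}2\|B\mu\|^2$, so (A.1) gives
$$F_{\eta'}(W)-m_S(\eta')\le G+\frac12\int_{\eta'}^\eta\Big(\|B\lambda(Y_\tau(W))\|^2-\|B\mu\|^2\Big)\,d\tau .$$
We have $\|Y_\tau(W)-Y\|\le2\beta\eta$ and $\|\lambda-\mu\|\le C\sqrt G$. The integrand is therefore at most $C(\eta+\sqrt G)$. ∎

We write $G_k,e_k$ for these quantities at $(W_k,S_k,\eta_k)$, and $G_k^+,e_k^+$ for those at $(W_k^+,S_k^+,\eta_k)$.

### Lemma A.4

*If there are infinitely many resets, then $(v(Y_k),Y_k)\to(v_{\rm in},W_{\rm in})$. This point minimizes $l$ on $\mathbb R\times E_S$ for every $S$ that equals $S_{k_p}^+$ for infinitely many $p$.*

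**Proof.** Let $a,\dots,n$ be the steps between two consecutive resets. The second reset implies $\Gamma<Q_n^++C\eta_n$. With Lemma A.1 and (A.2), this gives
$$\Gamma-C\eta_a\le Q_k\le\Gamma\qquad(a\le k\le n).\tag{A.7}$$

Consider a step with $\|Y_k-W_{\rm in}\|\le1$. Then $G_k\le Cd_k^2$. For $I_{S_k}=\emptyset$ this is Lemma A.3(2). Otherwise $e_k\ge c$, and Lemma A.3(3) gives both $d_k\ge c$ and $G_k\le Cd_k$.

The function $\psi(x):={\rm sign}(x)\sqrt{|x|}$ is increasing and $\frac12$-Hölder continuous. At such a step,
$$\psi(G_k)-\psi(G_k-\Delta_k)\ge c\,\delta_k .$$
Indeed, if $\Delta_k=0$, then $\delta_k=0$. If $0<\Delta_k\le G_k$, the left side is at least $\Delta_k/(2\sqrt{G_k})\ge d_k\delta_k/(2\sqrt{G_k})$. If $\Delta_k>G_k$, it is at least $\sqrt{\Delta_k}\ge\delta_k/\sqrt{2\eta_k}$.

Put $\Phi(Q,\eta):=\sum_S\psi(Q-m_S(\eta))$, summed over all supports. Every term increases in $Q$, so $c\,\delta_k\le\Phi(Q_k,\eta_k)-\Phi(Q_k^+,\eta_k)$. Suppose $k\le n$ and that $Y_a,\dots,Y_{k-1}$ lie within distance $1$ of $W_{\rm in}$. Summing, and using (A.2), (A.7) and Hölder continuity, gives
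$$\|Y_k-Y_a\|\le C\big[\Phi(Q_a,\eta_a)-\Phi(Q_k,\eta_k)\big]+C\sum_{j\ge a}\sqrt{\xi_j}\le C\sqrt{\eta_a}.$$
Since $\|Y_a-W_{\rm in}\|\le\beta\eta_a$, induction extends this bound to all $k\le n$ once $a$ is large. Hence $Y_k\to W_{\rm in}$.

Now (A.7) gives $F(W_{\rm in})=\Gamma$, so $v(W_{\rm in})=v_{\rm in}$. For $S$ as in the statement, $W_{\rm in}\in E_S$, and (A.3) gives $P_S\nabla F(W_{\rm in})=0$. Convexity completes the proof. ∎

In Lemmas A.5–A.7 there are finitely many resets, and $k$ lies beyond the last one. A support is *recurrent* if it equals $S_k$ for infinitely many $k$. All sufficiently late supports are recurrent.

### Lemma A.5

*The vectors $\lambda(Y_k)$ converge to some $\lambda^*$.*

**Proof.** Lemma A.1 and (A.2) give $\sum_kd_k\delta_k<\infty$. The increments $\pi_k:=\|\lambda(Y_{k+1})-\lambda(Y_k)\|$ satisfy $\pi_k\le C(\delta_k+\xi_k)\to0$. By (A.3) and Lemma A.3(4), some element $\lambda^*$ of the finite set $\{\lambda^S\}$ is an accumulation point.

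Take $\kappa>0$ so small that distinct elements of this set are more than $4\kappa$ apart. Consider the large $k$ with $\kappa\le\|\lambda(Y_k)-\lambda^*\|\le3\kappa$. For these, Lemma A.3(4) gives $d_k\ge c\kappa^2$, so their increments $\pi_k$ have a finite sum. Each late passage from distance below $\kappa$ to distance above $3\kappa$ contributes at least $\kappa$ to that sum. There are thus finitely many such passages. Since $\kappa$ can be arbitrarily small, the sequence converges. ∎

### Lemma A.6

*Let $g^*:=-B\lambda^*$. If $g^*\ne0$, then $S_k$ is eventually constant. In all cases, $d_k\to0$ and $G_k\to0$. All recurrent supports have $\lambda^S=\lambda^*$, the same sets $I_S=:I$ and $J_S=:J$, and the same function $m_S=:m$.*

**Proof.** Write $g_k:=\nabla F(Y_k)$, so that $g_k\to g^*$ and $Y_k=W_k-\eta_kg_k$. Suppose $g^*\ne0$. Let $R$ be the set of its nonzero rows, and let $2a$ be their smallest norm. For $j\in R$ put $n^j:=-g^{*j}/\|g^{*j}\|$. For large $k$,
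$$\begin{aligned}\langle Y_k^j,n^j\rangle&>\eta_ka&&\text{if }j\in R\text{ and }\langle W_k^j,n^j\rangle\ge0,\\ \|Y_k^i\|&<\eta_ka&&\text{if }i\notin R\cup S_k.\end{aligned}\tag{A.8}$$
Call step $k$ *marked* if some $j\in S_k\cap R$ has $\langle W_k^j,n^j\rangle\ge0$.

A marked step is followed by a marked step. If $j$ is kept, this follows from (A.8). If $j$ is dropped, a row $i\notin S_k$ enters with $\|Y_k^i\|\ge\|Y_k^j\|>\eta_ka$. Then $i\in R$ and $W_k^i=0$, so $i$ marks the next step.

Suppose next that $S_k\cap R=\emptyset$ and $S_{k+1}\ne S_k$. By (A.8), the rows in $R$ are longer than all other rows of $Y_k$ outside $S_k$. One of them therefore enters, and step $k+1$ is marked.

By (A.3), $S_{k_p+1}\cap R=\emptyset$ for all large $p$. A change of support after such a step would mark all later steps, which is impossible. So $S_k$ is eventually constant and disjoint from $R$.

Whether or not $g^*=0$, we now have $P_Sg^*=0$ for every recurrent $S$. Hence $d_k\to0$, and Lemma A.3 gives $G_k\to0$ and $\lambda^S=\lambda^*$. Lemmas A.2(a) and A.3(1) give $I_S=\{s:\lambda_s^*=0\}$. If $g^*\ne0$, there is only one recurrent support. If $g^*=0$, then $m_S(\eta)=H(\lambda^*)$ for every recurrent $S$ and every $\eta$. ∎

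Because the function $m$ is shared, Lemma A.3(5) now gives, for large $k$,
$$G_k-G_k^+=\Delta_k,\qquad\sqrt{G_{k+1}}\le\sqrt{G_k^+}+C\xi_k.\tag{A.9}$$

The next lemma bounds the path length with the exact margin constant. The first entry of its potential controls the BCD steps, and the second limits the effect of penalty changes.

### Lemma A.7

*Suppose $I\ne\emptyset$, and let $\gamma$ be the smallest margin $\gamma_S$ of a recurrent support. For a sufficiently large constant $C_0$, put*
$$\Psi(G,e):=\min\{\log G,\ \log e+\sqrt G\}+C_0G^{1/4},\qquad\Psi_k:=\Psi(G_k,e_k).$$
*Then $\Psi_k=\log e_k+o(1)$, and for all large $k$,*
$$\gamma\|Y_{k+1}-Y_k\|\le\Psi_k-\Psi_{k+1}+C\sqrt{\xi_k}.\tag{A.10}$$

**Proof.** The first claim follows from $0<e_k\le G_k\to0$. Since $|\theta'|\le\theta$, the function $Y\mapsto\log\sum_{s\in I}\theta(z_s(Y))$ is Lipschitz. Take $k$ so large that $G_k\le1$, and put $\Psi_k^+:=\Psi(G_k^+,e_k^+)$.

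*A BCD step.* We show that $\Psi_k-\Psi_k^+\ge\gamma\delta_k$, omitting the index $k$. By concavity, the term $C_0G^{1/4}$ decreases by at least $C_0\Delta/(4G^{3/4})$.

First suppose $\log G\le\log e+\sqrt G$. The minimum then decreases by at least $\log G-\log G^+\ge\Delta/G$. Lemma A.3(2,3) gives $G\le d/\gamma+Cd\sqrt G$. Multiplying by $\gamma\delta/G$ and using $d\delta\le\Delta$ yields
$$\gamma\delta\le\frac\Delta G+\frac{C\Delta}{\sqrt G}\le\frac\Delta G+\frac{C\Delta}{G^{3/4}} .$$
This gives the claim when $C_0\ge4C$.

Now suppose $\log G>\log e+\sqrt G$. Then
$$Cd^2\ge G-e\ge G\big(1-\exp(-\sqrt G)\big)\ge\tfrac12G^{3/2},$$
so $\Delta/G^{3/4}\ge c\,\delta$. The minimum increases by at most $|\log e^+-\log e|\le C\delta$. The claim again holds for large $C_0$.

*A penalty change.* We show that $\Psi_{k+1}-\Psi_k^+\le C\sqrt{\xi_k}$. This is immediate when $\xi_k=0$, so let $\xi_k>0$. By (A.9), the term $G^{1/4}$ increases by at most $C\sqrt{\xi_k}$. By (A.2) and (A.9), $\log e+\sqrt G$ increases by at most $C\xi_k$.

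If $G_k^+\ge\xi_k$, then (A.9) shows that $\log G$ increases by at most $2\log(1+C\sqrt{\xi_k})$. Both entries of the minimum are then controlled. If $G_k^+<\xi_k$, the old minimum is at least $\log e_k^+$, while the new one is at most
$$\log e_{k+1}+\sqrt{G_{k+1}}\le\log e_k^++C\sqrt{\xi_k}.$$

Combining the two parts with (A.2) proves (A.10). ∎

### Theorem A.8

*On every data set containing both labels, every run of Steps 1–3 satisfies (P1)–(P4) for some support $S$ that it selects infinitely often.*

**Proof.** We always have $\|\hat Y_p-\hat W_p\|\le\beta/\varrho_p$. If there are infinitely many resets, Lemma A.4 gives all claims, with $I_S=\emptyset$. Assume there are finitely many.

*(P1) and (P4).* The probabilities converge by Lemma A.5. Since $G_k\to0$, both $F(W_k)$ and $l(\hat v_p,\hat W_p)$ tend to $l^*:=m(0)=H(\lambda^*)$. For every recurrent $S$ we have $F\ge m(0)$ on $E_S$, and $E_S$ contains infinitely many $W_k$. Hence $l^*=\inf_{E_S}F$. If $g^*=0$, then (A.4) with $\mu=\lambda^*$ gives $F\ge l^*$ everywhere. Together with Lemma A.6, this proves (P4).

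*(P2).* Let $I=\emptyset$, and let $S$ be any recurrent support. Then $G_k\le Cd_k^2$, so Lemma A.1 gives $\delta_k\le C\big(\sqrt{G_k}-\sqrt{G_k^+}\big)$. This also holds when $G_k=0$, since then $\Delta_k=\delta_k=0$. By (A.2) and (A.9),
$$\sum_{j\ge k}\|Y_{j+1}-Y_j\|\le C\big(\sqrt{G_k}+\eta_k\big)\le C(d_k+\eta_k).$$
Thus $Y_k$ converges. Its limit lies in $E_S$ and has loss $l^*$. Taking $k=k_p+1$ and using (A.3) gives the rate, because $\|Y_k-\hat Y_p\|\le C/\varrho_p$ and $v(\cdot)$ is Lipschitz.

*(P3).* Let $I\ne\emptyset$. Choose a recurrent $S$ with $\gamma_S=\gamma$, and let $u:=\gamma U^S$, a unit vector. Put $\varphi_k:=-\log e_k$, which tends to infinity. Since $\theta(y)\sim\exp(-y)$ as $y\to\infty$, and by Lemma A.3(1),
$$\min_{s\in I}z_s(Y_k)=\varphi_k+O(1),\qquad z_s(Y_k)=O(1)\quad(s\in J).\tag{A.11}$$
Define
$$L_k:=\sum_{j<k}\|Y_{j+1}-Y_j\|,\qquad\omega_k:=L_k-\langle u,Y_k\rangle,\qquad\chi_k:=\gamma L_k+\Psi_k.$$
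The sequence $\omega_k$ is nondecreasing. By (A.10), the positive increments of $\chi_k$ are summable, so $\chi_k$ is bounded above.

At the steps with $S_k=S$, equations (A.5) and (A.11) give
$$\gamma\langle u,Y_k\rangle=\sum_s\alpha_sz_s(Y_k)+O(1)\ge\varphi_k-C.\tag{A.12}$$
At these steps, therefore, $\chi_k\ge\gamma\omega_k-C$. Hence $\omega_k$ is bounded along a subsequence, and by monotonicity it is bounded. The same inequality bounds $\chi_k$ below along a subsequence. Since its positive increments are summable, $\chi_k$ is bounded below as well.

We have shown that $\gamma L_k=\varphi_k+O(1)$ and $\langle u,Y_k\rangle=L_k+O(1)$ at *all* late steps, whichever support they use. Since $\langle u,Y_k\rangle\le\|Y_k\|\le L_k+\|Y_0\|$,
$$\langle u,Y_k\rangle=\varphi_k/\gamma+O(1),\qquad\|Y_k\|=\varphi_k/\gamma+O(1).\tag{A.13}$$
The component of $Y_k$ orthogonal to $u$ has squared norm $\|Y_k\|^2-\langle u,Y_k\rangle^2=O(\varphi_k)$. Hence $Y_k=\varphi_kU^S+O(\sqrt{\varphi_k})$.

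For the intercept, write
$$z_s(Y_k)=\varphi_kz_s(v^S,U^S)+b_s\big(v(Y_k)-\varphi_kv^S\big)+O(\sqrt{\varphi_k}).$$
If $J\ne\emptyset$, apply (A.11) to one $s\in J$. Otherwise apply it to two active constraints of (2) with opposite labels. In both cases, $v(Y_k)=\varphi_kv^S+O(\sqrt{\varphi_k})$. Since $t_p=\varphi_{k_p}+O(1)$, this and (A.13) prove (5).

Finally, apply Lemma A.2(c) to the recurrent support $S_{k_p}^+$. With (A.3), it gives $\lambda_s(\hat Y_p)\le C\epsilon_p$ for $s\in I$. Thus $t_p\ge\log(1/\epsilon_p)-C$. ∎

### Theorem A.9

*For fixed labels and all features outside a Lebesgue null set, every run of Steps 1–3 satisfies (P5).*

**Proof.** *The null set.* There are finitely many supports, so fix one, $S$. Put $n:=rT$ and $x_s:=P_SZ^s$. We may take the $x_s$ to be independent standard Gaussian vectors in $E_S$, since this law has the same null sets as Lebesgue measure. Almost surely, any $n+1$ or fewer of them are affinely independent, and the two class means differ.

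Suppose $J_S\ne\emptyset$. The numbers $\bar\mu_sb_s$ give an affine dependence among the points indexed by $J_S$. Hence $|J_S|\ge n+2$, which is impossible when $N\le rT+1$. These points affinely span $E_S$, so only the zero pair has zero scores on $J_S$. It follows that $I_S=\emptyset$ and that $l$ is strictly convex on $\mathbb R\times E_S$.

The sublevel sets of $l$ on this space are then bounded, because the scores are bounded below and satisfy $\bar\mu^{\mathsf T}z=0$. So $l$ has a unique minimum point there. Its weight matrix $X$ is nonzero, since $P_S\nabla F(0)$ is a nonzero multiple of the difference of the class means.

If $J_S=\emptyset$, put $X:=U^S\ne0$ instead. In both cases, applying an orthogonal map of $E_S$ to all $x_s$ applies the same map to $X$. Thus $X/\|X\|$ is uniform on the unit sphere of $E_S$, and almost surely $X$ has $r$ nonzero rows.

We need one more property when $J_S=\emptyset$. Let $\mathcal A:=\{s:\alpha_s>0\}$. By the KKT conditions, $(v^S,U^S)$ is also the maximum margin classifier of the subsample $\mathcal A$. For any fixed subsample, that classifier is independent of the other points and has nonzero weights. Almost surely, it gives none of those points a score of exactly $1$. A union over the finitely many subsamples shows that, almost surely,
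$$z_s(v^S,U^S)>1\qquad(s\notin\mathcal A).\tag{A.14}$$

*Local optimality.* Take data with these properties for every support, and let $S$ be given by Theorem A.8. Either $Y_k$ or $Y_k/\varphi_k$ converges to $X$, which has exactly $r$ nonzero rows. So the selected support is eventually $S$. Near $X$, the set $\mathcal X$ coincides with $E_S$. Uniqueness on $\mathbb R\times E_S$ therefore gives strict local optimality in (1) or (3), respectively. In the second case, $J_S=\emptyset$ gives $l^*=0$.

*The remainder in case (b).* By (A.12) and (A.13), $\sum_{s\in\mathcal A}\alpha_s(z_s(Y_k)-\varphi_k)=O(1)$. Each term is bounded below by (A.11), so
$$z_s(Y_k)=\varphi_k+O(1)\qquad(s\in\mathcal A).\tag{A.15}$$
Let $V:=\{P_SB\mu:b^{\mathsf T}\mu=0,\ \mu_s=0\text{ for }s\notin\mathcal A\}$. This space contains $U^S$. For each such $\mu$, (A.15) gives $\langle P_SB\mu,W_k-\varphi_kU^S\rangle=O(1)$. So the projection of $W_k-\varphi_kU^S$ onto $V$ is bounded.

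It remains to bound the distance from $W_k$ to $V$. By (A.14) and the convergence in direction, there is $\kappa>0$ with $\lambda_s(Y_k)\le e_k^{1+\kappa}$ for $s\notin\mathcal A$ and large $k$. The increment $W_{k+1}-W_k=\eta_kP_SB\lambda(Y_k)$ therefore lies within $C\eta_ke_k^{1+\kappa}$ of $V$. Lemmas A.3 and A.1 give
$$\eta_ke_k\le C\eta_kd_k=C\|W_{k+1}-W_k\|\le C\delta_k .$$
Since $\varphi_k=\gamma L_k+O(1)$, it follows that
$$\sum_k\eta_ke_k^{1+\kappa}\le C\sum_k(L_{k+1}-L_k+\xi_k)\exp(-\kappa\gamma L_k).$$
The increments of $L_k$ are bounded, so comparison with an integral shows that this sum is finite. Hence $W_k=\varphi_kU^S+O(1)$. Equation (A.15) gives the same bound for the intercept. ∎

### Theorem A.10

*On every data set containing both labels, the amended method accepts finitely many trial points and satisfies (P1)–(P4) and (P6). Outside the null set of Theorem A.9, it also satisfies (P5).*

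**Proof.** Step 3 still guarantees $Q_k\le\Gamma$. Put $\eta:=1/\varrho_p$ and $S:=S_{k_p}^+$. Lemma A.3(3) at $(\hat W_p,S,\eta)$, together with (A.1) and (A.3), gives
$$F(\hat W_p)\le\min\{m_S(0),\Gamma\}+C(\epsilon_p+\eta).$$
If $p$ is large and the trial point is accepted, then
$$F(\tilde W_p)\le\min\{m_S(0),\Gamma\}-\tfrac12\sqrt\eta .$$

Later BCD steps do not increase $Q_k$. At the end of a later iteration $p'$, the value tested in Step 3 is at most $F(\hat W_{p'})\le Q_{k_{p'}}^++\beta^2/(2\varrho_{p'})$. These increases total at most $C\eta<\frac12\sqrt\eta$. By induction, no further reset occurs, and every later output has $F(\hat W_{p'})<m_S(0)$. No later output can then lie in $E_S$.

Each support thus accounts for at most one late acceptance, so there are finitely many acceptances. After the last one, the run follows Steps 1–3 with $Q_k\le\Gamma$. The proofs of Theorems A.8 and A.9 use only such a tail, so both theorems apply.

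It remains to prove (P6). Let $g^*:=\lim\nabla F(\hat W_p)$. If $g^*=0$, then $F\ge l^*$ everywhere. This was shown in the proof of Theorem A.8 for finitely many resets, and it follows from Lemma A.4 and convexity otherwise.

Suppose $g^{*j}\ne0$ for some row $j$, and put $a:=2\beta^{-2}\|g^{*j}\|$. Since $\theta''\le\frac14$, and by the choice of $\tilde W_p$,
$$F(\tilde W_p)-F(\hat W_p)\le\langle\nabla F(\hat W_p),\tilde W_p-\hat W_p\rangle+\tfrac{\beta^2}8\|\tilde W_p-\hat W_p\|^2\le-\tfrac{\beta^2}8\|\tilde W_p-\hat W_p\|^2 .$$
Test (6) fails for large $p$, so $\tilde W_p-\hat W_p\to0$.

By (A.3), $\hat W_p^j=0$ for large $p$. Row $j$ of $\hat W_p-2\beta^{-2}\nabla F(\hat W_p)$ then has norm $a+o(1)$. It is not kept in $\tilde W_p$, because $\tilde W_p-\hat W_p\to0$. The $r$ rows that are kept therefore have norm at least $a-o(1)$, in $\tilde W_p$ and hence in $\hat W_p$.

For large $p$, every $W\in\mathcal X$ with $\|W-\hat W_p\|\le a/2$ consequently lies in $E_{S_{k_p}^+}$. The infimum of $F$ on that space is $l^*$, by Lemma A.4 or the proof of (P1). This proves (P6). ∎
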